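# Every support vector kernel is the Green's function of a thin plate in one more dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smola, Schölkopf and Müller proved that the Green's function of a regularization operator is a Mercer kernel, and that the associated support vector machine and regularization network coincide. We turn this sufficient condition into a characterization that uses only local operators of fixed order. Every continuous Mercer kernel on a compact subset of $\mathbb R^n$ is exactly the restriction of the Green's function of a penalty $\int a|\nabla^2f|^2$ on a cube in $\mathbb R^{n+1}$. The inputs lie in one face of the cube, and the scalar weight $a$ is smooth and positive away from that face. The same holds with $\nabla^m$ for every $m\ge2$. The Gaussian kernel shows that the order cannot be lowered and that the additional variable cannot be omitted.

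*Keywords:* Support vector machines; Mercer kernel; Regularization networks; Green's functions; Thin plate splines; Extension problem

**Nomenclature**

- $H^m$, $H_0^m$ = Sobolev spaces
- $\nabla^m f$ = tensor of the derivatives of order $m$
- $\Pi$, $N$ = polynomials of degree less than $m$ on $\mathbb R^d$, and the dimension of this space
- $\delta_z$ = evaluation at $z$
- $B(z,r)$ = open Euclidean ball
- $p$ = $\infty$ if $2m>d$, and $2$ otherwise

## 1. Introduction

A support vector (SV) machine is specified by a kernel $k$, and a regularization network by an operator $\hat P$. Smola et al. (1998, Proposition 1) showed that the two agree when $k$ is the Green's function of $\hat P^*\hat P$. They also posed the problem of finding $\hat P$ from $k$. If arbitrary operators are allowed, the identity on the reproducing kernel Hilbert space is an answer, but it says nothing about smoothness. One would like a differential operator. Their operator for the Gaussian kernel, however, has infinite order.

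Later work has made the passage from operators to kernels precise and general. Fasshauer and Ye (2011, 2013) treat distributional operators, variable coefficients and boundary conditions. Unser (2026a, 2026b) treats general admissible operators with finite dimensional null spaces. These results do not produce a local operator for a prescribed kernel.

Some nonlocal operators become local when a variable is added. This is known for the fractional Laplacian (Caffarelli and Silvestre, 2007), its higher powers (Yang, 2013), fractional powers of other second order operators (Stinga and Torrea, 2010), and complete Bernstein functions of the Laplacian (Kwaśnicki and Mucha, 2018). Each of these is a special function of a given differential operator.

General nonlocal energies are known to arise as *limits* of local ones. Camar-Eddine and Seppecher (2002, 2003) determined the Mosco closures in $L^2$ of diffusion and elasticity energies in dimension three. Such limits give neither an exact representation nor control of point values.

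We prove an exact representation for every continuous Mercer kernel, with no smoothness, invariance or strict definiteness assumed. To our knowledge no such representation was known. We borrow the additional variable from Caffarelli and Silvestre, and from Camar-Eddine and Seppecher the strategy of adding one interaction at a time through thin structures of high contrast. Our linkages are analogues of the planar rank one networks of Guevara Vasquez et al. (2011) and the pantographic beams of Alibert et al. (2003).

Sections 2 and 3 fix the two learning methods. Section 4 states the main result and derives it from a proposition on linear constraints, which is proved in Sections 5 and 6. Section 7 shows that the result is optimal, and Section 8 is a discussion. We use the standard Poincaré, embedding and trace theorems on Lipschitz domains (Adams and Fournier, 2003).

## 2. Support vector machines

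Let $\mathcal X\subset\mathbb R^n$ be compact. After a translation and a dilation, $\mathcal X\subset Q=(0,1)^n$. A *Mercer kernel* is a continuous symmetric function $k$ all of whose matrices $K_{ij}=k(x_i,x_j)$ are positive semidefinite. Let $\mathcal H_k$ be its reproducing kernel Hilbert space. The SV machine minimizes

$$\frac1\ell\sum_{i=1}^\ell c\big(g(x_i)+b,y_i\big)+\frac\lambda2\|g\|_k^2,\qquad g\in\mathcal H_k,\ b\in\mathbb R. \tag{1}$$

The feature map $x\mapsto k(x,\cdot)$ is continuous. Set it equal to zero on $\partial Q$ and extend it continuously to $\bar Q$ (Dugundji, 1951). This extends $k$ to a Mercer kernel on $\bar Q$. An orthonormal basis of the extended space, padded with zeros if it is finite, gives continuous functions $e_i$ vanishing on $\partial Q$ with

$$k(x,y)=\sum_{i\ge1}e_i(x)e_i(y). \tag{2}$$

By Dini's theorem, $\sum_i e_i^2$ converges uniformly.

## 3. Regularization networks

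Put $d=n+1$ and $\Omega=Q\times(0,1)$, and identify $x\in\bar Q$ with $(x,0)$. With $t_j=2^{-j}$, let

$$\Omega_j=Q\times(t_j,1),\qquad U_j=Q\times(t_{j+1},t_j).$$

Our functions are clamped on the top and the sides of the cube, and free at the bottom. Precisely, let $H_j$ consist of the restrictions to $\Omega_j$ of elements of $H_0^m(Q\times(-1,1))$. Higher order reflection in $t$ shows that $H_j$ is closed in $H^m(\Omega_j)$. Because of the lateral clamping, an element of $H_{j+1}$ that agrees on $U_j$ with a polynomial in $\Pi$ vanishes there.

Let $a$ be smooth and positive on $\bar Q\times(0,1]$, and write $\|f\|_j^2=\int_{\Omega_j}a|\nabla^mf|^2$. The regularization operator is $\hat P=\sqrt a\,\nabla^m$. It acts on the Hilbert space $\mathcal H$ of *all* $f$ with $f|_{\Omega_j}\in H_j$ for every $j$ and

$$\|\hat Pf\|^2=\int_\Omega a|\nabla^mf|^2<\infty. \tag{3}$$

For $m=2$ this is the bending energy of a thin plate of stiffness $a$.

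We say that $f$ has the value $f(x)$ at $x\in\bar Q$ if

$$\lim_{s\to0}s^{-d}\int_{\Omega\cap B((x,0),s)}|f-f(x)|^2=0. \tag{4}$$

For continuous $f$ this is the ordinary value. Call $a$ *admissible* if, at every $x\in\mathcal X$, this value exists for all $f\in\mathcal H$ and is a bounded functional. The Green's function is then the solution $G_x\in\mathcal H$ of $\hat P^*\hat PG_x=\delta_x$, that is,

$$\langle\hat PG_x\cdot\hat Pf\rangle=f(x)\quad\text{for all }f\in\mathcal H. \tag{5}$$

Thus $G(x,y):=G_x(y)=\langle\hat PG_x\cdot\hat PG_y\rangle$ is symmetric and positive semidefinite. This identity is the self consistency condition of Smola et al. (1998). The regularization network minimizes (1) over $f\in\mathcal H$ and $b\in\mathbb R$, with $\|\hat Pf\|$ in place of $\|g\|_k$.

## 4. The equivalence of the two methods

**Theorem 1 (Mercer kernels are Green's functions).** *Let $n\ge1$ and $m\ge2$. A continuous function $k$ on $\mathcal X\times\mathcal X$ is a Mercer kernel if and only if there is an admissible weight $a$ with*

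$$G(x,y)=k(x,y)\quad\text{for all }x,y\in\mathcal X.$$

*For such a weight, the restrictions of the elements of $\mathcal H$ to $\mathcal X$ form exactly $\mathcal H_k$, and*

$$\|g\|_k=\min\{\|\hat Pf\|:f\in\mathcal H,\ f|_{\mathcal X}=g\}. \tag{6}$$

*Hence the SV machine and the regularization network have the same solutions on $\mathcal X$ for every training set, cost function and $\lambda>0$.*

*If $2m>n+1$, the weight can be chosen so that all $f\in\mathcal H$ are continuous on $\bar\Omega$ and the Green's function is continuous on $\bar\Omega\times\bar\Omega$.*

We build $a$ one layer $U_j$ at a time. The tool is that a weight can imitate linear constraints.

To state it, let $d\ge2$ and $m\ge2$, and let $U\subset\Omega'$ be bounded open boxes in $\mathbb R^d$. Let $H$ be a closed subspace of $H^m(\Omega')$ with $H\supset H_0^m(\Omega')$ and $H\cap\Pi=\{0\}$. A *bounded weight* is a measurable function lying between two positive constants. For such a weight and a closed subspace $W\subset H$, put

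$$\mathfrak B(a,W)=\Big\{f\in W:\int_{\Omega'}a|\nabla^mf|^2\le1\Big\}.$$

This set is compact for the norm

$$\|f\|_Y=\|f\|_{L^p(\Omega')}+\|f\|_{L^p(\partial U)}. \tag{7}$$

Convergence of such sets always refers to the Hausdorff distance for (7). To prove $\mathfrak B_\nu\to\mathfrak B$, it suffices to check two conditions.

- **(A)** Along any subsequence, points $f_\nu\in\mathfrak B_\nu$ have a cluster point in $\mathfrak B$.
- **(B)** Every point of a dense subset of $\mathfrak B$ is a limit of points $f_\nu\in\mathfrak B_\nu$.

**Proposition 2 (constraints from weights).** *Let $a$ be a bounded weight. Let $W\subset H$ be a closed subspace containing every $f\in H$ with $f|_U\in\Pi$. Then $\mathfrak B(a,W)$ is a limit of sets $\mathfrak B(a',H)$, where the $a'$ are bounded weights equal to $a$ outside $U$.*

The proof is given in Section 6.

The weights may be smoothed afterwards. Indeed, suppose $a_\nu\to a'$ almost everywhere, with common positive upper and lower bounds. Then $\mathfrak B(a_\nu,H)\to\mathfrak B(a',H)$. Condition (B) follows from dominated convergence. Condition (A) holds because weak convergence of $f_\nu$ to $f$ in $H$ implies weak convergence of $\sqrt{a_\nu}\nabla^mf_\nu$ to $\sqrt{a'}\nabla^mf$.

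Now fix a Mercer kernel with the expansion (2). Put $\varepsilon_j=2^{-dj}(1+\max_{\bar Q}k(x,x)^{1/2})$. Choose $0=r_0<r_1<\cdots$ with $\sum_{i>r_j}e_i^2\le\varepsilon_j^2$ on $\bar Q$.

A *reading at level $j$* is a family of functionals

$$\xi_i(f)=\int_Qf(x,t_j)g_i(x)\,dx,\qquad g_i\in L^2(Q),\quad i\le r_j,$$

that is orthonormal in the dual of $(H_j,\|\cdot\|_j)$ and for which $T_jf=\sum_i\xi_i(f)e_i$ satisfies

$$\|f(\cdot,t_j)-T_jf\|_{L^p(Q)}\le\varepsilon_j\|f\|_j. \tag{8}$$

Functions of $x$ are also regarded as functions of $(x,t)$. At level $0$ the domain and the family are empty, and $T_0=0$.

**Lemma 3 (adding a layer).** *Suppose $a$ is smooth and positive on $\bar\Omega_j$ and has a reading at level $j$. Then $a$ has a smooth positive extension to $\bar\Omega_{j+1}$ with a reading at level $j+1$ such that, for all $F\in H_{j+1}$,*

$$\|T_{j+1}F-T_jF\|_\infty\le2\varepsilon_j\|F\|_{j+1},\qquad\|F-T_jF\|_{L^p(U_j)}\le3\varepsilon_j\|F\|_{j+1}. \tag{9}$$

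**Proof.** Let $\eta>0$ be small. Choose linearly independent $\tilde e_1,\dots,\tilde e_{r_{j+1}}\in C_c^\infty(Q)$ with $\sum_i|\tilde e_i-e_i|^2\le\eta^2$ on $Q$.

For $f\in H_j$, let $Ef\in H_{j+1}$ be the extension that minimizes $\int_{U_j}|\nabla^mEf|^2$. The map $E$ is linear and bounded. On the strip $t_j-\sigma<t<t_j$, the function $Ef-f(\cdot,t_j)$ has $L^p$ norm at most $C\sigma^{1/2}\|f\|_j$. For $p=\infty$ this is the Hölder embedding, and for $p=2$ it follows by integrating $\partial_tEf$.

Take a smooth $\chi(t)\in[0,1]$ that equals $1$ for $t\ge t_j-\sigma/2$ and $0$ for $t\le t_j-\sigma$. For small $\sigma$, (8) gives

$$\|\chi\,(Ef-T_jf)\|_{L^p(U_j)}\le(\varepsilon_j+\eta)\|f\|_j.$$

Given $f\in H_j$, put $\beta_i=\xi_i(f)$ for $i\le r_j$, and let $\beta'=(\beta_i)_{r_j<i\le r_{j+1}}$ be arbitrary. Write $|(f,\beta')|^2=\|f\|_j^2+|\beta'|^2$, so that $|\beta|\le|(f,\beta')|$. Define

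$$F^0=\chi Ef+(1-\chi)\sum_{i\le r_{j+1}}\beta_i\tilde e_i.$$

Provisionally extend $a$ to $U_j$ by a constant $a_0>0$ so small that $a_0\int_{U_j}|\nabla^mF^0|^2\le\eta^2|(f,\beta')|^2$ for all $(f,\beta')$.

Next choose $\psi_i\in C_c^\infty(U_j)$ with disjoint supports, $|\psi_i|\le\eta$ and $a_0\int|\nabla^m\psi_i|^2=1$. Rapidly oscillating functions will do. Put

$$F=F^0+\sum_{r_j<i\le r_{j+1}}\beta_i\psi_i.$$

The triangle inequality gives

$$(1-\eta)|(f,\beta')|\le\|F\|_{j+1}\le(1+\eta)|(f,\beta')|. \tag{10}$$

So these functions $F$ form a closed subspace $W$ of $H_{j+1}$. If an element of $H_{j+1}$ vanishes on $U_j$ and $f$ is its restriction to $\Omega_j$, then it equals $Ef$ and all $\xi_i(f)$ vanish. It therefore lies in $W$, and Proposition 2 applies with $U=U_j$.

On $W$ we have $F(\cdot,t_{j+1})=\sum_i\beta_i\tilde e_i$. Integration against a system biorthogonal to the $\tilde e_i$ therefore defines functionals $\tilde\xi_i$ on $H_{j+1}$ that equal $\beta_i$ on $W$. Put $\tilde T=\sum_i\tilde\xi_i(\cdot)e_i$.

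By (10) and orthonormality of the $\xi_i$, the maximum of $\sum_is_i\tilde\xi_i$ on $\mathfrak B(a,W)$ is $(1+O(\eta))|s|$, uniformly in $s$. On the same set,

$$\begin{aligned}
\|F(\cdot,t_{j+1})-\tilde TF\|_{L^p(Q)}&=O(\eta),\\
\|\tilde TF-T_jF\|_\infty&\le\varepsilon_j+O(\eta),\\
\|F-T_jF\|_{L^p(U_j)}&\le2\varepsilon_j+O(\eta).
\end{aligned} \tag{11}$$

The second bound uses the choice of $r_j$. For the third, write

$$F-T_jf=\chi(Ef-T_jf)+(1-\chi)\Big(\sum_i\beta_i\tilde e_i-T_jf\Big)+\sum_{i>r_j}\beta_i\psi_i.$$

All these functionals and seminorms are continuous for (7). By Proposition 2 and smoothing, we can replace $a_0$ by a smooth positive continuation of $a|_{\Omega_j}$ for which the same statements hold on the *whole* unit ball of $H_{j+1}$.

The Gram matrix $\Gamma$ of the $\tilde\xi_i$ in the dual norm is then $I+O(\eta)$. The family $\Gamma^{-1/2}\tilde\xi$ is orthonormal, and using it changes $\tilde T$ uniformly by $O(\eta)$ on the unit ball. For small $\eta$, (11) yields (9), and (8) at level $j+1$. ∎

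**Proof of Theorem 1.** A Green's function is symmetric and positive semidefinite by (5). Conversely, let $k$ be a Mercer kernel. Repeated use of Lemma 3 defines a smooth positive $a$ on $\bar Q\times(0,1]$.

Let $f\in\mathcal H$. By (9), $T_jf$ converges uniformly to a continuous function $Tf$, and

$$\|Tf-T_jf\|_\infty\le4\varepsilon_j\|\hat Pf\|,\qquad\|f-Tf\|_{L^p(U_j)}\le7\varepsilon_j\|\hat Pf\|. \tag{12}$$

The integral of $|f-Tf|^2$ over $Q\times(0,t_j)$ is therefore $O(t_j^{2d})$. So (4) holds at every $x\in\bar Q$ with $f(x)=(Tf)(x)$, and $a$ is admissible.

To identify $G$, fix finitely many points $x_i$ and coefficients $s_i$. Put

$$S_jf=\sum_is_i(T_jf)(x_i),\qquad Sf=\sum_is_if(x_i),\qquad\kappa^2=\sum_{i,l}s_is_lk(x_i,x_l).$$

By orthonormality and (2), the norm $\kappa_j$ of $S_j$ on $H_j$ tends to $\kappa$. Since $\|f\|_j\le\|\hat Pf\|$, we get $\|S\|\le\kappa$.

For the reverse bound, choose $f_j\in H_j$ with $\|f_j\|_j\le1$ and $S_jf_j=\kappa_j$. A diagonal subsequence converges weakly in each $H_l$ to some $f\in\mathcal H$ with $\|\hat Pf\|\le1$. For $l\le j$, (9) gives

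$$S_lf_j\ge\kappa_j-4\varepsilon_l\sum_i|s_i|.$$

Letting first $j$ and then $l$ tend to infinity yields $Sf\ge\kappa$. Hence $\sum_{i,l}s_is_lG(x_i,x_l)=\|S\|^2=\kappa^2$, and polarization gives $G=k$.

Whenever $G=k$ on $\mathcal X\times\mathcal X$, restriction maps the closed span of the $G_x$, $x\in\mathcal X$, isometrically onto $\mathcal H_k$. By (5), the orthogonal complement of that span consists of the functions vanishing on $\mathcal X$. This proves (6). Minimizing first over all $f$ with a given restriction turns the network's problem into (1).

Finally let $p=\infty$. By (12), every $f\in\mathcal H$ is continuous on $\bar\Omega$. The unit ball of $\mathcal H$ is totally bounded in each $C(\bar\Omega_j)$. Below $\Omega_j$ it lies within $11\varepsilon_j$ of its image under the finite rank operator $T_j$. It is thus totally bounded in $C(\bar\Omega)$, hence equicontinuous. Evaluation therefore depends continuously on the point in the dual norm, and $G$ is jointly continuous. ∎

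## 5. Linkages

On a very stiff region, a function of bounded energy is nearly a polynomial. This section describes which relations can be imposed by such regions when they touch at points.

A finite combination of evaluations is *balanced* if it annihilates $\Pi$. Since $d,m\ge2$, we have $N\ge3$.

**Definition 4 (linkages and chains).** *A linkage is a finite set $J\subset\mathbb R^d$ of joints together with finitely many members $A$, each having a set of joints $J(A)\subset J$. A state is a function $v:J\to\mathbb R$ that agrees on each $J(A)$ with some $q_A\in\Pi$.*

*A chain is a linkage whose members form a row, in which each pair of neighbours shares its own set of $N-1$ joints, called a hinge. The remaining joints $x_1,\dots,x_s$ are the ports. They belong to one member each, in this order along the row.*

**Lemma 5 (a chain for one relation).** *Let $x_1,\dots,x_s$, $s\ge3$, be distinct points outside an open ball $O$, and let $\omega^0=\sum_jc_j^0\delta_{x_j}$ be balanced. Assume that $\sum_{i<j}c_i^0\delta_{x_i}$ and $\delta_{x_j}$ are linearly independent on $\Pi$ for $2\le j\le s-1$.*

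*For every balanced $\omega=\sum_jc_j\delta_{x_j}$ near $\omega^0$, there is a chain with these ports and with hinges in $O$ such that port values $v$ extend to a state if and only if $\omega v=0$. In that case one can take $\|q_A\|\le C\max_j|v(x_j)|$. The constant and the combinatorial type do not depend on $\omega$, and the joints depend continuously on it.*

**Proof.** Fix a nonzero functional $\Lambda^0$ on $\Pi$. We first construct, for $\Lambda$ near $\Lambda^0$, a row of members whose end polynomials can differ by exactly the elements of $\ker\Lambda$.

Let $\Lambda'$ be independent of $\Lambda^0$. For generic $y_1,\dots,y_{N-2}\in O$, the evaluations at these points are completed to a basis of $\Pi^*$ both by $(\Lambda^0,\Lambda')$ and by the derivatives $(\partial_1,\partial_2)$ at $y_1$. Indeed, both determinants are polynomials in the points. Neither vanishes identically, because evaluations span $\Pi^*$ and because the value and the two derivatives at one point are independent.

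Among the polynomials vanishing at $y_1,\dots,y_{N-2}$, define $q^\Lambda$ and $q'$ by

$$\Lambda q^\Lambda=0,\quad\Lambda'q^\Lambda=1,\qquad\Lambda^0q'=1,\quad\Lambda'q'=0.$$

The gradients of $q^{\Lambda^0}$ and $q'$ at $y_1$ are independent. Arbitrarily near $y_1$ there is therefore a point $y_{N-1}$ at which $q^{\Lambda^0}=0$, $\nabla q^{\Lambda^0}\ne0$ and $q'\ne0$. By the implicit function theorem, it can be moved continuously with $\Lambda$ so that $q^\Lambda(y_{N-1})=0$. The polynomials vanishing on the hinge $\{y_1,\dots,y_{N-1}\}$ are then exactly the multiples of $q^\Lambda$.

Carry this out $N-1$ times with distinct points. Each time, choose $\Lambda'$ to vanish on the polynomials $q^{\Lambda^0}$ already obtained. The resulting polynomials form a basis of $\ker\Lambda$ that depends continuously on $\Lambda$. A row of $N$ members joined by these hinges has the required property. Its intermediate polynomials are bounded in terms of the end polynomials.

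Now put $\Lambda_j=\sum_{i\le j}c_i\delta_{x_i}|_\Pi$. The hypothesis gives $\Lambda_j\ne0$ for $j<s$. Take one member for each port $x_j$, and call its polynomial $q_j$. Join consecutive ones by the row constructed for $\Lambda_j$. The conditions for a state become

$$q_j(x_j)=v(x_j),\qquad\Lambda_jq_{j+1}=\Lambda_jq_j. \tag{13}$$

By induction they imply $\Lambda_jq_j=\sum_{i\le j}c_iv(x_i)$. Since $\Lambda_s=0$, we obtain $\omega v=0$.

Conversely, let $\omega v=0$. Take $q_1$ and $q_s$ to be the constants $v(x_1)$ and $v(x_s)$. For $1<j<s$, solve

$$q_j(x_j)=v(x_j),\qquad\Lambda_{j-1}q_j=\sum_{i<j}c_iv(x_i).$$

The independence hypothesis allows this with uniform bounds. Then (13) holds, the last equation because $\Lambda_{s-1}=-c_s\delta_{x_s}$ on $\Pi$. ∎

**Example 6 (a transmitting cell).** Choose $u_0=0$ and $u_1,\dots,u_N\in B(0,1/8)$ with the following property. For every signed coordinate vector $e$, any $N$ of the points $e,u_0,\dots,u_N$ have independent evaluations on $\Pi$. Generic points do, since $\delta_0$ and $\delta_e$ are independent.

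There is then a balanced $\nu=\sum_jc_j\delta_{u_j}$ with all $c_j\ne0$. Consider

$$\omega^0=\sum_{j=0}^Nc_j(\delta_{u_j+e}-\delta_{u_j}), \tag{14}$$

with its ports in the order

$$u_0,\ u_0+e,\ u_1+e,\dots,u_N+e,\ u_N,\ u_{N-1},\dots,u_1. \tag{15}$$

We check the hypothesis of Lemma 5. On $\Pi$, the partial sum preceding $u_j+e$ is

$$-c_0\delta_{u_0}+\sum_{i<j}c_i\delta_{u_i+e}=-c_0\delta_{u_0}-\sum_{i\ge j}c_i\delta_{u_i+e}.$$

Suppose it were a multiple of $\delta_{u_j+e}$. After translation, $\delta_{-e}$ would lie in the span of $\min(j+1,N-j+1)\le N-1$ of the $\delta_{u_i}$, which is excluded.

A dependence at the port $u_j$, $j\ge2$, would be a nontrivial relation among the $\delta_{u_i}$ that omits $u_1$. This is excluded too.

The resulting chain passes the value of $\nu$ from one group of ports to the next and leaves all polynomials free.

## 6. Weights that impose constraints

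Near a joint, the weight must control function values while allowing the slopes of the members to differ. The exponent

$$\gamma=2m-d-1$$

does both. For a radius $\tau$, let $v_f(z)$ be the value at $z$ of the best approximation to $f$ from $\Pi$ in $L^2(B(z,\tau))$.

**Lemma 7 (control at a joint).** *Let $\mathcal C$ be $\mathbb R^d$ or an open circular cone with vertex $0$, and let $\tau=2^{-s}$ for an integer $s\ge1$. Put*

$$V=(\mathcal C\cap B(0,2))\cup B(0,\tau),\qquad V_0=\mathcal C\cap\{1/2<|x|<2\}.$$

*For $f\in H^m(B(0,2))$ there is $q\in\Pi$ with*

$$\|f-q\|_{H^m(V_0)}+\|f-q\|_{L^p(V)}+|v_f(0)-q(0)|\le C\Big(\int_V\max(|x|,\tau)^\gamma|\nabla^mf|^2\Big)^{1/2},$$

*where $C$ does not depend on $\tau$.*

**Proof.** Normalize the integral to be at most $1$. Put $V_j=2^{-j}V_0$ for $j\le s$, and $V_{s+1}=B(0,\tau)$. Measure $L^p$ norms on $V_j$ with normalized Lebesgue measure. The scaled Poincaré and Sobolev inequalities give $q_j\in\Pi$ for which $f-q_j$ has norm at most

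$$C\,2^{-j(m-d/2)}2^{j\gamma/2}=C\,2^{-j/2}$$

on $V_j$. They also give $\|f-q_0\|_{H^m(V_0)}\le C$.

The set $V_j\cap V_{j+1}$ contains a ball of radius comparable to $2^{-j}$. Hence $|q_{j+1}-q_j|\le C2^{-j/2}$ on $B(0,2^{1-j})$. Summing gives $|q_j-q_0|\le C$ on $V_j$. Thus $f-q_0$ has bounded normalized norm on every $V_j$.

Take $q=q_0$. The bound on $V$ follows, and the bound on $V_{s+1}$ controls $v_f(0)-q(0)=v_{f-q}(0)$. ∎

**Proposition 8 (one constraint).** *Proposition 2 holds for $W=\{f\in H:\int\mu f=0\}$ whenever $\mu\in C_c^\infty(U)$ is orthogonal to $\Pi$.*

**Proof.** Assume $\mu\ne0$, and fix a closed box $U'\subset U$ whose interior contains its support. We choose four parameters in turn: an integer $R\ge4$, a small mesh width $h$, a large stiffness $M\ge1$ and a small radius $\tau$.

Constants $C$ depend on none of them, and $C_R$ may depend on $R$. In the end $R\to\infty$, with $h=h(R)$ so small that $C_Rh\to0$. Fix a smooth $\zeta$ supported in $B(0,2)$ and equal to $1$ on $B(0,1)$.

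*Step 1: splitting the constraint.* Cover the support of $\mu$ by a rectangular array of cubes of side $Rh$, centred in $Rh\mathbb Z^d$ and contained in $U'$. Call them blocks, and use an even number in each direction.

The grid graph of their centres has a Hamiltonian cycle. Subdividing it gives a simple closed polygon $z_0,z_1,\dots,z_L=z_0$ with coordinate steps of length $h$, where

$$Lh^d\le CR^{1-d}. \tag{16}$$

Station $i$ consists of the ports $z_i+hu_j$, $0\le j\le N$. Put $\nu_i=\sum_jc_j\delta_{z_i+hu_j}$, with the coefficients of Example 6.

For $g\in L^1(U')$, let $[g]_i$ be the combination of evaluations at the first $N$ ports of station $i$ that agrees on $\Pi$ with $q\mapsto\int gq$. The Lagrange polynomials of these ports are $O(h^{1-m})$ on $U'$. So the sum of the absolute coefficients satisfies

$$\|[g]_i\|\le Ch^{1-m}\|g\|_{L^1}. \tag{17}$$

For $1\le i\le L$, let $\mu_i$ be the restriction of $\mu$ to the block centred at $z_i$, or zero if $z_i$ is not a centre. Put

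$$\rho_i=[\mu_i]_i,\qquad\sigma_i=[\mu_1+\dots+\mu_i]_i,\qquad\mu^h=\sum_i\rho_i.$$

Then $\sigma_0=\sigma_L=0$. Also $\|\rho_i\|\le C_Rh^d$, since the Lagrange polynomials are at most $C_R$ on the block. Define

$$\omega_i=\nu_i-\nu_{i-1}+h^m(\sigma_{i-1}+\rho_i-\sigma_i),\qquad\text{so that}\qquad\sum_{i=1}^L\omega_i=h^m\mu^h. \tag{18}$$

Each $\omega_i$ is balanced. After translating and rescaling the points, its coefficients differ from those of (14) by $O(h)$. Lemma 5 therefore gives a chain for $\omega_i$, with hinges in the ball $O_i$ of radius $h/8$ around the midpoint of $[z_{i-1},z_i]$.

Together these chains form a linkage whose set $J$ of joints has at most $CL$ elements. Each joint belongs to two members. By (18), $\mu^h$ vanishes on every state.

*Step 2: drawing the linkage.* Regard members as vertices and joints as edges, with one marked point on each edge. Draw $N+1$ disjoint lanes along the polygon, within distance $h/16$ of it. For $d=2$ use parallel curves, numbered from left to right. For $d\ge3$ use translates by small multiples of $(1,\dots,1)$. Mark one point of each lane in each ball $B(z_i,h/8)$.

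Inside $O_i$, erase the lanes and draw the $i$th chain, connecting its port edges to the loose ends. No crossing is needed, even for $d=2$. In that case (15) is the cyclic order of the loose ends, and a row with multiple edges can be drawn with all its port edges on one side.

Since $d\ge2$, diffeomorphisms supported in these disjoint balls move the marked points to the prescribed joints. Straighten each edge near its joint. Then thicken every vertex together with its half edges to an open set, again denoted $A$, that tapers conically at its joints.

Do this first for the unperturbed relation (14). Up to translation and scaling, only finitely many local pictures are needed. The joints for $\omega_i$ are displaced by $o(h)$. They are reached by a diffeomorphism that is a translation near each joint and, after rescaling, is $C^m$ close to the identity.

Let $\mathcal T\subset U'$ be the $h$-neighbourhood of the polygon, and put $\Delta(x)=\min(h,\operatorname{dist}(x,J))$. We obtain a radius $r$, a fixed multiple of $h$, with the following properties.

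- The balls $B(z,2r)$, $z\in J$, are disjoint and lie in $\mathcal T$. The two members at $z$ meet this ball in opposite circular cones, and no other member meets it.
- Removing the closed balls of radius $r/2$ around the joints from a member leaves a connected Lipschitz domain.
- There are $\chi_A\in C^\infty(\mathbb R^d\setminus J)$ with disjoint supports in $\mathbb R^d\setminus J$, such that $\chi_A=1$ on $A$ and $|\nabla^j\chi_A|\le C\Delta^{-j}$ for $0\le j\le m$. Each is supported within distance $h$ of the segment of its chain, and vanishes on $B(z,2r)$ for $z\notin J(A)$.

For the last property, take the cutoffs homogeneous of degree zero near the joints.

*Step 3: the weight.* Let $\mathcal S$ be the union of the members and the balls $B(z,\tau)$, $z\in J$. Put

$$w(x)=\Big(\frac{\max(\tau,\min(r,\Delta(x)))}r\Big)^\gamma,\qquad\theta=\begin{cases}Mw&\text{on }\mathcal S,\\ w&\text{elsewhere.}\end{cases}$$

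Then $a'=a\theta$ is a bounded weight that equals $a$ outside $\mathcal T$. By (16), $|\mathcal T|\le CR^{1-d}$.

Let $f\in\mathfrak B(a',H)$. Apply Lemma 7 at each tip of a member $A$, and the Poincaré inequality on the rest of $A$. Comparing the polynomials on the overlaps gives $q_A\in\Pi$ with

$$|v_f(z)-q_A(z)|\le C'M^{-1/2}\quad\text{for }z\in J(A).$$

Here $C'$ may depend on $R$ and $h$, but not on $M$ or $\tau$.

On the finite dimensional space $\mathbb R^J$, the seminorm $\max_A\operatorname{dist}(v|_{J(A)},\Pi|_{J(A)})$ vanishes exactly on states. It therefore dominates a positive multiple of $|\mu^hv|$. So we can fix $M$, independently of $\tau$, such that

$$|\mu^hv_f|\le h\quad\text{for all }f\in\mathfrak B(a',H). \tag{19}$$

Then fix $\tau=2^{-s}r$, $s\ge2$, with

$$Mr^{-\gamma}\tau\le h^d. \tag{20}$$

*Step 4: condition (A).* Let $f\in\mathfrak B(a',H)$, and put $I_z^2=\int_{B(z,2r)}w|\nabla^mf|^2$. Then $\sum_zI_z^2\le C$. Let $q_z$ be the polynomial from Lemma 7 for the full ball $B(z,2r)$, and set

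$$\tilde f=f-\sum_{z\in J}\zeta\Big(\frac{\cdot-z}r\Big)(f-q_z).$$

This function lies in $H$, equals $f$ outside $\mathcal T$, and equals $q_z$ on $B(z,r)$. The scaled lemma gives

$$\|\nabla^m\tilde f\|_{L^2}\le C,\qquad\|f-\tilde f\|_Y\le Ch^{m-d/2+d/p},\qquad|v_f(z)-q_z(z)|\le Ch^{m-d/2}I_z.$$

The exponent $m-d/2+d/p$ is positive.

Consider a block with centre $z_i$, and let $I_i'$ be the $L^2$ norm of $\nabla^m\tilde f$ on it. Some $q\in\Pi$ approximates $\tilde f$ on the block with $L^2$ error at most $C_Rh^mI_i'$. At each port $z$ of station $i$, comparison on $B(z,r)$ gives $|q_z(z)-q(z)|\le C_Rh^{m-d/2}I_i'$. Since $\rho_iq=\int\mu_iq$,

$$\Big|\rho_iv_f-\int\mu_i\tilde f\Big|\le C_Rh^{m+d/2}\Big(I_i'+\sum_{z\text{ in station }i}I_z\Big).$$

There are at most $Ch^{-d}$ blocks. The Cauchy–Schwarz inequality and (19) give $|\int\mu\tilde f|\le h+C_Rh^m$.

Now take one such $f$ for each $R$ in a sequence tending to infinity. A subsequence of the $\tilde f$ converges weakly in $H$ to some $f_\infty\in W$, and the corresponding $f$ converge to it in the norm (7). Since $|\mathcal T|\to0$, the fields $1_{\Omega'\setminus\mathcal T}\nabla^mf$ converge weakly in $L^2$ to $\nabla^mf_\infty$. Hence $f_\infty\in\mathfrak B(a,W)$.

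*Step 5: condition (B).* Let $\varphi\in W$ be smooth near $U'$, with $\int a|\nabla^m\varphi|^2<1$. Such functions are dense in $\mathfrak B(a,W)$, by local mollification and correction with a multiple of $\mu$. Constants may now depend on $\varphi$.

Taylor expansion on the blocks shows that $\mu^h\varphi\to0$ and $\mu^h\mu\to\int\mu^2$. After subtracting from $\varphi$ a multiple of $\mu$ that tends to zero, we may therefore assume $\mu^h\varphi=0$.

Let $\pi_i\in\Pi$ be the Taylor polynomial of $\varphi$ at $z_i$. By (17),

$$|[g]_i\varphi|\le\Big|\int g\pi_i\Big|+Ch\|g\|_{L^1}\le C\|g\|_{L^1}.$$

Put $v=\varphi$ at the first $N$ ports of each station. Determine its value at the last port by

$$\nu_iv=h^m\Big(\sigma_i\varphi-\sum_{l\le i}\rho_l\varphi\Big).$$

The right side is $O(h^m)$. It vanishes for both $i=0$ and $i=L$, so the definition is consistent around the loop. By (18), $\omega_iv=0$ for every $i$. Since $\nu_i\varphi=O(h^m)$, we also have $v-\varphi=O(h^m)$ at all ports.

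Apply Lemma 5 to $v-\pi_i$ in each rescaled chain, and add $\pi_i$ back. This extends $v$ to a state with

$$|v-\varphi|\le Ch^m\ \text{ on }J,\qquad|\nabla^j(q_A-\varphi)|\le Ch^{m-j}\ \text{ on }\operatorname{supp}\chi_A\quad(0\le j\le m).$$

Define

$$g=\varphi+\sum_{z\in J}\big(v(z)-\varphi(z)\big)\,\zeta\Big(\frac{\cdot-z}r\Big),\qquad\Phi=g+\sum_A\chi_A(q_A-g).$$

Then $\Phi=q_A$ on $A$, and $\Phi=\varphi$ outside $\mathcal T$. Since $q_A-g$ vanishes on $J(A)$, we have $|q_A-g|\le Ch^{m-1}\Delta$ on the support of $\chi_A$. Thus $\Phi$ is continuous, with the values $v$ on $J$. Leibniz's rule gives

$$|\nabla^j(\Phi-\varphi)|\le Ch^{m-1}\Delta^{1-j}\qquad(0\le j\le m). \tag{21}$$

On each ball $B(z,2\tau)$, replace $\Phi$ by

$$v(z)+\Big(1-\zeta\Big(\frac{\cdot-z}\tau\Big)\Big)(\Phi-v(z)).$$

The resulting function $\varphi_R$ belongs to $H$ and satisfies $\|\varphi_R-\varphi\|_Y\le Ch$. It remains to bound its energy on $\mathcal T$.

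On $B(z,2\tau)$, (21) gives $|\nabla^m\varphi_R|\le C\tau^{1-m}$. By (20), the energy there is at most

$$CM(\tau/r)^\gamma\tau^{2-2m+d}=CMr^{-\gamma}\tau\le Ch^d.$$

Outside these balls, $\nabla^m\varphi_R$ vanishes on $\mathcal S$. On the rest of $\mathcal T$, (21) gives

$$\theta|\nabla^m\varphi_R|^2\le C(\Delta/h)^{\gamma+2-2m}=C(\Delta/h)^{1-d},$$

whose integral over $\mathcal T$ is at most $CLh^d$. Using (16), we conclude that

$$\int a'|\nabla^m\varphi_R|^2\le\int a|\nabla^m\varphi|^2+CR^{1-d}.$$

For large $R$ the right side is less than $1$, which proves (B). ∎

**Proof of Proposition 2.** Let $\mathcal A$ be the family of all limits of sets $\mathfrak B(a',H)$ with $a'=a$ outside $U$. It is closed under limits, and its elements are symmetric and convex. Let $\mu$ be as in Proposition 8, regarded as a functional.

We claim that $\mathfrak B\in\mathcal A$ implies $\mathfrak B\cap\ker\mu\in\mathcal A$. This is trivial if $\mu$ vanishes on $\mathfrak B$. Otherwise choose $g\in\mathfrak B$ with $\mu g\ne0$, and write $\mathfrak B=\lim\mathfrak B(a_\nu,H)$. For $f\in\mathfrak B\cap\ker\mu$, take approximants $f_\nu\to f$ and $g_\nu\to g$ from these balls. With $s_\nu=\mu f_\nu/\mu g_\nu\to0$, the functions

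$$\frac{f_\nu-s_\nu g_\nu}{1+|s_\nu|}\in\mathfrak B(a_\nu,H\cap\ker\mu)$$

converge to $f$. This is (B), and (A) follows from the continuity of $\mu$ for (7). Each set $\mathfrak B(a_\nu,H\cap\ker\mu)$ lies in $\mathcal A$ by Proposition 8, so the claim follows.

Hence $\mathfrak B(a,W)\in\mathcal A$ whenever $W$ is defined by finitely many such functionals. The common kernel of all of them is $\{f\in H:f|_U\in\Pi\}$, so they are dense in the annihilator of this subspace in $H^*$.

If $W$ has finite codimension, approximate a basis of its annihilator by such functionals. The orthogonal projections onto the resulting subspaces converge in norm to the projection onto $W$, so the unit balls converge.

A general $W$ is the intersection of a decreasing sequence of closed subspaces of finite codimension. Their unit balls are decreasing compact sets, and therefore converge to their intersection $\mathfrak B(a,W)$. ∎

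## 7. The order and the additional variable

**Example 9 (Gaussian kernels).** Let $\mathcal X$ contain an open ball $O$, and let $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$. Theorem 1 replaces the infinite order penalty of Smola et al. (1998, Eq. (25)) by one containing only second derivatives. All elements of $\mathcal H_k$ are real analytic on $O$, and this shows that the theorem is optimal in two respects.

First, $m=1$ is impossible. In that case $f\in\mathcal H$ implies $|f|\in\mathcal H$, with values $|f(x)|$ in the sense of (4). If $G=k$, the argument for (6) would put $|k(x,\cdot)-k(y,\cdot)|$ in $\mathcal H_k$. For distinct $x,y\in O$, this function is not differentiable at their midpoint.

Second, the additional variable is necessary. A differential operator of finite order with locally bounded coefficients on $O$ gives every function in $C_c^\infty(O)$ a finite penalty. No nonzero function of this kind lies in $\mathcal H_k$.

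Without the additional variable, an approximate statement remains true.

**Corollary 10 (approximation in the input space).** *Let $n\ge2$ and $2m>n$. Every Mercer kernel on $\mathcal X$ is a uniform limit of Green's functions of penalties $\int_Qa|\nabla^mf|^2$ on $H_0^m(Q)$, with $a$ smooth and positive on $\bar Q$.*

**Proof.** Extend $k$ as in Section 2, and choose $r$ with $\sum_{i>r}e_i^2\le\eta^2$. As in Lemma 3, choose $\tilde e_i\in C_c^\infty(Q)$ for $i\le r$, and then $a_0$ with $a_0\int|\nabla^m\sum_i\beta_i\tilde e_i|^2\le\eta^2|\beta|^2$. Finally choose disjointly supported $\psi_i\in C_c^\infty(Q)$ of unit energy with $|\psi_i|\le\eta$.

For $W=\operatorname{span}\{\tilde e_i+\psi_i\}$, the set $\mathfrak B(a_0,W)$ is within $O(\eta)$ of the unit ball of $\mathcal H_k$ in the uniform Hausdorff distance. By Proposition 2 with $\Omega'=U=Q$ and smoothing, so is some $\mathfrak B(a,H_0^m(Q))$.

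The kernels are then uniformly close, because $k(x,x)\pm2k(x,y)+k(y,y)$ is the maximum of $(f(x)\pm f(y))^2$ over the unit ball. ∎

## 8. Discussion

On compact input sets, SV machines with continuous Mercer kernels are exactly the weighted thin plate networks in one more variable whose Green's function is continuous on the input set. A single weight serves all training sets and cost functions. Requiring the penalty to be local, isotropic and of second order therefore places no restriction on the kernel.

The complexity of the kernel is carried by the weight. Some degeneracy at the input face is unavoidable: a weight bounded near an interior point of $\mathcal X$ admits bump functions as boundary values, which Example 9 excludes for the Gaussian kernel. Our proof gives no useful bound on the contrast of the weight and is not a numerical method. It remains open how the least possible contrast near the face depends on the kernel.
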